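# On the approximability of binary polynomial optimization over acyclic hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Di Gregorio proved that Binary Polynomial Optimization (BPO) is solvable in strongly polynomial time over β-acyclic hypergraphs, and that over α-acyclic hypergraphs it is NP-hard to obtain an approximation ratio above 16/17. We determine how far the second result can be improved. Ratios are relative to the range of the objective, and $m$ is the number of nodes plus the number of edges. Over α-acyclic hypergraphs, the ratio $m^{-1+\varepsilon}$ is already NP-hard. The exponent is best possible unless NP has quasi-polynomial algorithms: we obtain the ratio $m^{-1-\varepsilon}$ with $m^{O(\log m)}$ operations, for every hypergraph and all profits. For fixed $0<\gamma<1$, the same algorithm obtains the ratio $m^{-\gamma}$ with $2^{m^{1-\gamma+o(1)}}$ operations. Under the randomized Exponential Time Hypothesis, the exponent $1-\gamma$ is optimal, even over α-acyclic hypergraphs.

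## 1 Introduction

An instance $I$ of *binary polynomial optimization* consists of a hypergraph $G=(V,E)$ and a profit vector $p\in\mathbb Z^{V\cup E}$. Edges are non-empty, and loops and parallel edges are allowed. The problem is

$$\max\Big\{\operatorname{obj}(x):=\sum_{v\in V}p_vx_v+\sum_{e\in E}p_e\prod_{v\in e}x_v \;:\; x\in\{0,1\}^V\Big\}.\tag{BPO}$$

We write $m:=|V|+|E|$, and $\log$ denotes the logarithm in base 2.

Del Pia and Di Gregorio [8] solve (BPO) in strongly polynomial time when $G$ is β-acyclic. For the larger class of α-acyclic hypergraphs, they prove hardness of approximation in the following sense. Let $OPT(I)$ and $l(I)$ be the maximum and the minimum of the objective. A binary point $x$ is an *$r$-approximation* if

$$\operatorname{obj}(x)-l(I)\ \ge\ r\,\big(OPT(I)-l(I)\big).$$

Their Theorem 3 shows that every ratio $r>16/17$ is NP-hard. Under the Unique Games Conjecture, they lower the bound to about $0.878$.

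Later work has studied exact optimization beyond β-acyclicity [3, 5, 9]. Approximation algorithms and hardness results are also known for bounded degree; see, e.g., [7, 15]. Those algorithms use $\pm1$ variables, for which distinct monomials are orthogonal. They do not extend directly to (BPO), because an edge of cardinality $d$ expands into $2^d$ such monomials. In this paper we place no bound on the degree.

### 1.1 Lower bounds for α-acyclic hypergraphs

The only property of α-acyclicity that we need is that a hypergraph with $V\in E$ is α-acyclic [8, Theorem 2].

The *randomized Exponential Time Hypothesis* implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$. The passage from variables to clauses is the sparsification lemma [16].

**Theorem 1.** *Consider (BPO) over α-acyclic hypergraphs, with node profits $0$ and edge profits $\pm1$.*

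1. *For every $0<\varepsilon<1$, it is NP-hard to find an $m^{-1+\varepsilon}$-approximation. For every $c>0$, it is NP-hard to find a $|V|^{-c}$-approximation.*
2. *Let $0<\gamma<1$ and $0<\varepsilon<1-\gamma$. Under the randomized Exponential Time Hypothesis, no algorithm finds an $m^{-\gamma}$-approximation in time $2^{O(m^{1-\gamma-\varepsilon})}$.*

The proof, in Section 2, is short and uses known tools. It combines a classical polynomial formulation of the stable set problem [1, 10] with the hardness theory of that problem [6, 20]. Escoffier and Paschos [11] proved a bound like the first one for Min Sat. The main work of this paper is to show that the exponents of $m$ in Theorem 1 cannot be improved.

### 1.2 Settling the exponents

It is not evident that (BPO) should be as easy to approximate as the stable set problem. There, one splits the vertices into groups and solves each group exactly [4]. In (BPO), the profit collected in one group of monomials can be cancelled by the other groups. Moreover, profits can be far larger than objective values. For example, $\prod_{v\in V}(1-2x_v)-1$ takes only the values $0$ and $-2$, yet one of its profits has absolute value $2^{|V|}$.

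Our main result shows that these cancellations cost very little.

**Theorem 2.** *There is a deterministic algorithm that, given any instance of (BPO) and an integer $k$ with $4\le k\le m$, performs $m^{O(k\log m)}$ arithmetic operations and returns an $r$-approximation with*

$$r=\frac{k}{14\,m^{1+1/\log k}}.$$

*In particular:*

1. *For fixed $\varepsilon>0$, an $m^{-1-\varepsilon}$-approximation can be found with $m^{O(\log m)}$ operations.*
2. *For fixed $0<\gamma<1$, an $m^{-\gamma}$-approximation can be found with $2^{O(m^{1-\gamma}\log^2m)}$ operations.*

By part 1, if the ratio $m^{-1-\varepsilon}$ were NP-hard for some $\varepsilon>0$, then every problem in NP could be solved in time $2^{O(\log^2n)}$ on inputs of length $n$. Barring this, the constant $16/17$ of [8] can be lowered to $m^{-1+\varepsilon}$ but not to $m^{-1-\varepsilon}$. The second parts of Theorems 1 and 2 also match, for every $\gamma$. At this level of precision, α-acyclicity does not help in approximating (BPO).

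The closest earlier result that we know is due to Goaoc et al. [14]. They show that $n$ sets with $m$ Venn regions admit an inclusion–exclusion formula with $m^{O(\log^2n)}$ terms and coefficients $\pm1$. Such formulas express each coefficient of the objective through objective values, and one can deduce the ratio $m^{-O(\log^2m)}$ in quasi-polynomial expected time. We avoid isolating single coefficients. Instead, we express the total profit of suitable groups of monomials through few objective values.

The algorithm, given in Section 3, takes unions of $O(k\log m)$ nodes and edges, and deletes a few nodes from them. It is natural to ask whether unions of constantly many would suffice. The example below, constructed in Section 4, shows that the logarithm is needed up to a factor $\log\log m$.

**Theorem 3.** *For every $0<\varepsilon<1$, there are instances of (BPO) with $m$ arbitrarily large and the following property. If the support of a binary point lies in a union of at most $\frac{\varepsilon\log m}{10\log\log m}$ nodes and edges, then its approximation ratio is at most $m^{-2+\varepsilon}$.*

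Theorem 3 concerns only algorithms of this form. We leave open whether some other algorithm obtains a ratio $m^{-O(1)}$ in polynomial time.

## 2 Hardness for α-acyclic hypergraphs

We denote by $\operatorname{stab}(H)$ the largest cardinality of a stable set in a graph $H$. The polynomial in the next proof is the one of [1, 10], written so that each vertex contributes only two monomials.

**Proposition 1.** *Given a graph $H$ with $N\ge1$ vertices, one can construct in polynomial time an instance $I$ of (BPO) such that:*

- *(c1) $V\in E$, node profits are $0$, and edge profits are $\pm1$;*
- *(c2) $|V|=N+1$ and $m=3(N+1)$;*
- *(c3) $l(I)=0$ and $OPT(I)=\operatorname{stab}(H)$.*

*Proof.* Add to $H$ a vertex $w$ adjacent to all the others. This does not change $\operatorname{stab}(H)$. Let $V$ be the new vertex set, and let $\Gamma(v)\ne\emptyset$ be the set of neighbors of $v$. For each $v\in V$, create the edge $\Gamma(v)$ with profit $1$ and the edge $\Gamma(v)\cup\{v\}$ with profit $-1$. Since $\Gamma(w)\cup\{w\}=V$, conditions (c1) and (c2) hold.

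The objective is

$$\operatorname{obj}(x)=\sum_{v\in V}(1-x_v)\prod_{u\in\Gamma(v)}x_u .$$

It counts the vertices of value $0$ all of whose neighbors have value $1$. These vertices form a stable set, so $0\le\operatorname{obj}(x)\le\operatorname{stab}(H)$. The all-ones point attains the lower bound. A point whose zeros form a maximum stable set attains the upper bound. ∎

*Proof of Theorem 1, part 1.* Zuckerman [20] proved that, for every $\delta>0$, approximating $\operatorname{stab}(H)$ within a factor $N^{1-\delta}$ is NP-hard. For large $N$ we have $(3N+3)^{1-\varepsilon}\le N^{1-\varepsilon/2}$, so Proposition 1 gives the first assertion.

For the second, fix an integer $j\ge2c$ and expand $\operatorname{obj}(x)^j$ using $x_v^2=x_v$, keeping parallel edges. The resulting instance has polynomial size and satisfies (c1). Its minimum is $0$ and its maximum is $\operatorname{stab}(H)^j$. Any $|V|^{-c}$-approximation $x$ for it satisfies $\operatorname{obj}(x)\ge\operatorname{stab}(H)/\sqrt{N+1}$, and we conclude in the same way. ∎

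For part 2 we use the verifier of Samorodnitsky and Trevisan [18], in the version with almost linear proof length obtained by Moshkovitz and Raz [17]; see also [6].

**Theorem 4 ([17, 18]).** *For every $\delta>0$, there are positive integers $\varphi,\sigma$ with $\varphi+1\le\delta\sigma$ and a randomized polynomial-time verifier with the following properties. Given a 3-CNF formula with $n$ clauses, $n$ large, it reads non-adaptively a constant number of bits from a binary proof of length $\lambda=\lceil n^{1+\delta}\rceil$. For each outcome of its coins, it accepts at most $2^\varphi$ assignments to these bits. If the formula is satisfiable, some proof is accepted with probability at least $1/2$. Otherwise, every proof is accepted with probability at most $2^{-\sigma}$.*

The following argument uses the graph of [12] and the random sampling of [2], as is done in [6]. We include it in order to cover every $\gamma$.

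*Proof of Theorem 1, part 2.* Apply Theorem 4 with $\delta:=\varepsilon/2$. Let $t$ be the least positive integer for which $y:=2^{(\sigma+\varphi)t}$ satisfies

$$y^{1-\gamma-\delta}\ge72\,\lambda^\gamma.\tag{1}$$

Sample $M:=\lambda2^{\sigma t}$ independent *tests*, each consisting of $t$ independent runs of the verifier. A proof *passes* a test if all its runs accept.

We construct a graph $H$. It has one vertex for each test and each passing assignment to the bits read by that test. Two vertices are adjacent if their assignments disagree on some bit. There are at most $M2^{\varphi t}=\lambda y$ vertices, and we add vertices adjacent to all others until there are exactly $N:=\lambda y$. Then $\operatorname{stab}(H)$ is the largest number of tests passed by one proof, or $1$ if that number is $0$.

If the formula is satisfiable, some proof passes at least $\lambda2^{(\sigma-1)t}\ge\lambda y^{1-\delta}$ tests in expectation. By the Chernoff bound, $\operatorname{stab}(H)\ge\lambda y^{1-\delta}/2$ with probability at least $1-e^{-\lambda/8}$.

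If the formula is unsatisfiable, each proof passes at most $\lambda$ tests in expectation. It therefore passes $6\lambda$ or more with probability at most $2^{-6\lambda}$. There are $2^\lambda$ proofs, so $\operatorname{stab}(H)<6\lambda$ with probability at least $1-2^{-5\lambda}$.

Now apply Proposition 1. We have $m\le6\lambda y$, so (1) gives

$$m^{-\gamma}\cdot\frac{\lambda y^{1-\delta}}2\ \ge\ \frac{\lambda\,y^{1-\gamma-\delta}}{12\,\lambda^\gamma}\ \ge\ 6\lambda .$$

Hence the value of an $m^{-\gamma}$-approximation distinguishes the two cases with bounded error.

By the minimality of $t$, we have $y=O(\lambda^{\gamma/(1-\gamma-\delta)})$. Thus

$$m=O\big(\lambda^{(1-\delta)/(1-\gamma-\delta)}\big)=O\big(n^{1/(1-\gamma-\delta)}\big).$$

The construction takes polynomial time, and $m^{1-\gamma-\varepsilon}=o(n)$ because $\varepsilon>\delta$. An algorithm as in the statement would therefore decide satisfiability in randomized time $2^{o(n)}$. ∎

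## 3 A matching algorithm for general hypergraphs

We first describe the idea. Consider the monomials that equal one at some unknown binary point. The nodes that occur in many of them can be covered by a few of these monomials, which we can guess. Every other node occurs rarely. We set the rare nodes to zero, one block after another, so that each block removes only a small family of monomials. The profit of that family is a difference of two objective values, and we treat it recursively.

Each level of the recursion at most doubles the number of objective values per family, while it divides the size of the families by $k$. For large $k$ the doubling is negligible. Separating frequent from rare variables is a familiar device in quasi-polynomial algorithms; see, e.g., [13].

### 3.1 Description of the algorithm

A *monomial* is either an edge, or a singleton $\{v\}$ with profit $p_v$. Let $\mathcal M$ be the family of all $m$ monomials, where parallel copies are distinct members. We identify a binary point with its support $U$, so that

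$$\operatorname{obj}(U)=\sum_{e\in\mathcal M,\ e\subseteq U}p_e .$$

For $A\subseteq\mathcal M$, we write $p(A):=\sum_{e\in A}p_e$.

> **Algorithm 1: `Unions`$(G,p,k)$**
>
> 1. Set $s:=\lceil k\ln m\rceil$. Let $D$ be the least integer with $k^D\ge m$.
> 2. List all sets $W\setminus Z$, where $W$ is a union of at most $s$ monomials, $Z\subseteq V$, and $|Z|\le k(D-1)$. Call these sets *candidates*.
> 3. Return a candidate with the largest objective value.

The empty set is a candidate, and $s\ge k$ because $m\ge4$. Enumerating all unions of monomials solves (BPO) exactly [3, Theorem 9]. Algorithm 1 truncates that enumeration and allows deletions.

### 3.2 Correctness of the algorithm

For $U,T_1,\dots,T_h\subseteq V$, with $h\ge0$, define

$$[U;T_1,\dots,T_h]:=\{e\in\mathcal M : e\subseteq U,\ e\cap T_i\ne\emptyset\text{ for }i=1,\dots,h\}.$$

Expanding $\prod_i\big(1-\mathbf 1[e\cap T_i=\emptyset]\big)$ for each monomial $e\subseteq U$ gives

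$$p\big([U;T_1,\dots,T_h]\big)=\sum_{J\subseteq\{1,\dots,h\}}(-1)^{|J|}\operatorname{obj}\Big(U\setminus\bigcup_{i\in J}T_i\Big).\tag{2}$$

A *$d$-cell* is a family that can be written as $[U;T_1,\dots,T_h]$ with $h\le d$ and $|T_i|\le k$ for all $i<h$. The last set may be large. A $d$-cell is *simple* if it has such a representation in which every $T_i$ has at most $k$ nodes and $U$ is a union of at most $s$ monomials. Cells may be empty.

For a simple $(D-1)$-cell, every set on the right-hand side of (2) is a candidate. Our goal is therefore to partition the monomials inside any given set into few simple cells.

**Proposition 2.** *For every $U_0\subseteq V$, the family $[U_0]$ is a disjoint union of at most $7m/k$ simple $(D-1)$-cells.*

*Proof.* We establish three claims.

**Claim 1.** *A $d$-cell with at most $k$ members is a simple $d$-cell.*

Let the cell be $A=[U;T_1,\dots,T_h]$. Replace $U$ by the union of the members of $A$. If $h\ge1$, choose one node of $e\cap T_h$ for each $e\in A$, and replace $T_h$ by the set of chosen nodes. Shrinking these sets creates no new members, and every member of $A$ remains. Since $|A|\le k\le s$, the new representation shows that $A$ is simple. ⋄

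**Claim 2.** *Let $b>0$, $B\subseteq\mathcal M$ and $R\subseteq V$. Suppose that every member of $B$ meets $R$, and that every node of $R$ lies in at most $b$ members of $B$. Then $R$ has a partition $R_1,\dots,R_q$ with $q\le2|B|/b+1$ such that each family*

$$B_j:=\{e\in B: e\cap R_j\neq\emptyset,\ e\cap(R_1\cup\dots\cup R_{j-1})=\emptyset\}$$

*has at most $b$ members. These families partition $B$.*

Order $R$, and assign each member of $B$ to its first node in $R$. Each node receives at most $b$ members. Scan the nodes in order, and start a new block whenever the next node would bring the load of the current block above $b$. The members assigned to the $j$-th block are exactly those of $B_j$. Any two consecutive blocks have total load greater than $b$, so $\lfloor q/2\rfloor\, b\le|B|$. ⋄

**Claim 3.** *Let $b>0$, and let $A$ be a $d$-cell with $|A|\le kb$. Then $A$ is a disjoint union of one simple $d$-cell and at most $2|A|/b+2$ further families, each of which is a $(d+1)$-cell with at most $b$ members.*

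Write $A=[U;T_1,\dots,T_h]$. We first make the last set small. If $h=0$, there is nothing to do: we put $A':=A$ and $B:=\emptyset$, and let $\mathcal T$ be the empty list.

If $h\ge1$, start with $T:=\emptyset$. While some node of $T_h$ lies in more than $b$ of the members of $A$ that are disjoint from $T$, add that node to $T$. Each addition meets more than $b$ new members, so at the end $|T|\le k$. Put

$$\mathcal T:=(T_1,\dots,T_{h-1},T),\qquad A':=[U;\mathcal T],\qquad B:=A\setminus A'.$$

The members of $B$ are the members of $A$ disjoint from $T$, so they all meet $R:=T_h\setminus T$. By the stopping rule, each node of $R$ lies in at most $b$ of them. Claim 2 partitions $B$ into at most $2|B|/b+1$ families with at most $b$ members each. These families are

$$B_j=\big[\,U\setminus(T\cup R_1\cup\dots\cup R_{j-1});\ T_1,\dots,T_{h-1},R_j\,\big].$$

They are $d$-cells, and hence also $(d+1)$-cells.

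In both cases it remains to split $A'=[U;\mathcal T]$, where all sets in $\mathcal T$ have at most $k$ nodes. Call a node *frequent* if it lies in more than $b$ members of $A'$. We show that some union $W$ of at most $s$ members of $A'$ contains all frequent nodes.

If there are no frequent nodes, take $W:=\emptyset$. Otherwise, draw $s$ members of $A'$ independently and uniformly. Since $|A'|\le kb$, a given frequent node is missed with probability less than $(1-1/k)^s\le1/m$. There are at most $m$ nodes, so some outcome misses none.

Since $W\subseteq U$, the family $[W;\mathcal T]$ is a simple $d$-cell contained in $A'$. Let $B':=A'\setminus[W;\mathcal T]$. Every member of $B'$ meets $R':=U\setminus W$, and no node of $R'$ is frequent. Claim 2 partitions $B'$ into at most $2|B'|/b+1$ families with at most $b$ members each. These families are

$$B'_j=\big[\,U\setminus(R'_1\cup\dots\cup R'_{j-1});\ \mathcal T,R'_j\,\big],$$

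so they are $(d+1)$-cells. As $|B|+|B'|\le|A|$, the claim follows. ⋄

We now prove the proposition. For $j=D,D-1,\dots,1$, we construct a collection $\mathcal C_j$ of disjoint $(D-j)$-cells, each with at most $k^j$ members. Start with $\mathcal C_D:=\{[U_0]\}$. For $j\ge2$, apply Claim 3 with $b=k^{j-1}$ to every cell of $\mathcal C_j$. Set aside the one simple cell that each application provides, and let the further families form $\mathcal C_{j-1}$. The cells of $\mathcal C_1$ are simple by Claim 1.

Writing $n_j:=|\mathcal C_j|$, we have partitioned $[U_0]$ into $\sum_{j=1}^Dn_j$ simple $(D-1)$-cells. The cells of each collection are disjoint, so

$$n_D=1,\qquad n_{j-1}\le\frac{2m}{k^{j-1}}+2n_j .$$

It follows that $n_j\le4m/k^j$ for $1\le j\le D-1$. For $j=D-1$, this holds because $k^{D-1}<m$. The inductive step holds because $k\ge4$ gives $8m/k^j\le2m/k^{j-1}$. Finally, using $4\le k\le m$,

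$$\sum_{j=1}^Dn_j\ \le\ 1+\frac{4m}{k-1}\ \le\ \frac mk+\frac{16m}{3k}\ <\ \frac{7m}k .\qquad∎$$

**Example 1.** Let $V=\{1,2,3,4\}$, with edges $12$, $13$, $14$, $123$. The cell $[V;\{1\}]$ consists of these edges and the singleton $1$. Apply Claim 3 with $k=4$ and $b=2$. Only node $1$ is frequent, so we may take $W=\{1\}$. The other nodes form the blocks $\{2\}$ and $\{3,4\}$, which give the cells $\{12,123\}$ and $\{13,14\}$. Claim 1 rewrites the latter as $[\{1,3,4\};\{1\},\{3,4\}]$, and (2) becomes

$$p_{13}+p_{14}=\operatorname{obj}(\{1,3,4\})-\operatorname{obj}(\{3,4\})-\operatorname{obj}(\{1\})+\operatorname{obj}(\emptyset).\qquad⋄$$

**Proposition 3.** *Algorithm 1 returns an $r$-approximation with $r=k/(14\,m^{1+1/\log k})$.*

*Proof.* Let $\Delta$ be the difference between the largest and the smallest objective value of a candidate. The empty set is a candidate of value $0$, so the value of every candidate lies in $[-\Delta,\Delta]$. By (2), every simple $(D-1)$-cell $A$ satisfies $|p(A)|\le2^{D-1}\Delta$.

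From $k^{D-1}<m$ we get $2^{D-1}<m^{1/\log k}$. Proposition 2 now gives, for every $U_0\subseteq V$,

$$|\operatorname{obj}(U_0)|=|p([U_0])|\le\frac{7\,m^{1+1/\log k}}{k}\,\Delta=\frac{\Delta}{2r}.$$

Applying this to a maximizer and to a minimizer yields $OPT(I)-l(I)\le\Delta/r$. The worst candidate has value at least $l(I)$, so the returned candidate has value at least $l(I)+\Delta$. ∎

### 3.3 Analysis of the running time

*Proof of Theorem 2.* There are at most $(m+1)^{s+k(D-1)}=m^{O(k\log m)}$ choices of the pair $(W,Z)$, and each is evaluated with polynomially many operations. All values compared are sums of at most $m$ input profits, so they have polynomial size. Together with Proposition 3, this proves the general statement.

For part 1, take a constant $k\ge\max\{14,2^{1/\varepsilon}\}$. Then $r\ge m^{-1-\varepsilon}$.

For part 2, take $k:=\lceil14\cdot2^{1/(1-\gamma)}m^{1-\gamma}\rceil$. Then $\log k\ge(1-\gamma)\log m$, so $m^{1/\log k}\le2^{1/(1-\gamma)}$ and $r\ge m^{-\gamma}$.

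In both cases $k\le m$ unless $m$ is bounded by a constant. In that event we enumerate all binary points. ∎

**Remark 1.** The reduction scheme of [8, Section 4] can be run first. In strongly polynomial time, it produces a smaller instance $I'$ and a rule that extends each point $x'$ of $I'$ to a point $x$ of $I$. The correctness proof in [8] shows that, for a constant $a$, we have $\operatorname{obj}(x)=\operatorname{obj}'(x')+a$ and $OPT(I)=OPT(I')+a$. In particular, $l(I)\le l(I')+a$. If $x'$ is an $r$-approximation for $I'$, then

$$OPT(I)-\operatorname{obj}(x)\le(1-r)\big(OPT(I')-l(I')\big)\le(1-r)\big(OPT(I)-l(I)\big).$$

Thus, after this preprocessing, Theorem 2 holds with $m$ counting only the nodes and edges that remain. ⋄

## 4 Instances that require large unions

In this section we prove Theorem 3. The coefficients come from the Möbius function of the lattice of subspaces. Goaoc et al. [14] used projective spaces in a similar way, to force inclusion–exclusion formulas of weight $m^{2-\varepsilon}$. The additional ingredient here is a set of nodes that no small union covers and that preserves the cancellation.

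*Proof of Theorem 3.* Let $\delta:=\varepsilon/5$, let $h$ be a large integer, and put $u:=\lfloor2^{\delta h}\rfloor$. For a subspace $L$ of $\Omega:=\mathbb F_2^h$ of dimension $j$, let $\mu(L):=(-1)^j2^{j(j-1)/2}$. For every subspace $H$, we have the standard identity [19, Section 3.10]

$$\sum_{L\subseteq H}\mu(L)=\begin{cases}1&\text{if }H=\{0\},\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let $V_0$ be the set of all $u$-tuples of linear hyperplanes of $\Omega$, with repetitions allowed. For a subspace $L$, let $e_L\subseteq V_0$ consist of the tuples none of whose entries contains $L$. We say that $L$ *survives* $Z\subseteq V_0$ if $e_L\cap Z=\emptyset$. Let $g(H,Z)$ be the sum of $\mu(L)$ over the subspaces $L\subseteq H$ that survive $Z$.

**Claim 4.** *For every subspace $H$ and every $Z\subseteq V_0$, we have $|g(H,Z)|\le(2u)^{\dim H}$.*

We use induction on $\dim H$. If $H$ survives $Z$, then so do all its subspaces, and (3) applies. This covers $H=\{0\}$.

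Otherwise, $Z$ contains a tuple $(H_1,\dots,H_u)$ with $H\not\subseteq H_i$ for every $i$. Each surviving subspace lies in some $H_i$, and we group these subspaces by the first such index. The first group contributes $g(H\cap H_1,Z)$. For $i\ge2$, let $z_i\in V_0$ be a tuple whose set of entries is $\{H_1,\dots,H_{i-1}\}$. The $i$-th group contributes

$$g(H\cap H_i,Z)-g(H\cap H_i,Z\cup\{z_i\}).$$

There are at most $2u$ terms in total, and $\dim(H\cap H_i)=\dim H-1$ for every $i$. The claim follows. ⋄

Define

$$F(x):=\sum_{L\ne\Omega}\mu(L)\prod_{z\in e_L}x_z,\qquad x\in\{0,1\}^{V_0}.$$

By (3), $|F(\mathbf 1)|=|\mu(\Omega)|=2^{h(h-1)/2}$. If $x\neq\mathbf 1$, its set $Z$ of zeros is non-empty, so $\Omega$ does not survive $Z$. Hence $F(x)=g(\Omega,Z)$, and $|F(x)|\le(2u)^h$. For the appropriate sign, the polynomial $F^+:=(2u)^h\pm F$ therefore satisfies

$$F^+(\mathbf 1)\ge2^{h(h-1)/2},\qquad 0\le F^+(x)\le2(2u)^h\quad\text{for }x\ne\mathbf 1.\tag{4}$$

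Let $d:=\lceil4u/h\rceil$, and let $\Phi$ be the product of $d$ copies of $F^+$ on disjoint sets of variables. Our instance is obtained by expanding $\Phi$ and dropping the constant term, which does not affect approximation ratios.

We next estimate $m$ as $h\to\infty$. Counting reduced echelon forms shows that $\Omega$ has at most $2^{h^2/4+h}$ subspaces. Thus $|E|\le2^{d(h^2/4+h)}$. Also $|V|\le d\,2^{uh}\le d\,2^{dh^2/4}$. Consequently,

$$\log m\le\big(\tfrac14+o(1)\big)dh^2=(1+o(1))\,uh.\tag{5}$$

On the other hand, $m\ge|V_0|\ge2^u$, so $\log\log m\ge\delta h-1$. For large $h$, these estimates give

$$u\ \ge\ \frac{\delta\log m}{2\log\log m}=\frac{\varepsilon\log m}{10\log\log m}.$$

It therefore suffices to consider a point $x$ whose support lies in a union of $u$ monomials. Every monomial meets each copy of $V_0$ in a subset of some $e_L$ with $L\ne\Omega$. For edges this holds by construction. For a single node $z$, take as $L$ a hyperplane that is not an entry of $z$; one exists since $u<2^h-1$.

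Fix a copy of $V_0$, and let $L_1,\dots,L_u$ be the subspaces obtained in this way. Choose hyperplanes $H_i\supseteq L_i$. The node $(H_1,\dots,H_u)$ lies in none of the sets $e_{L_i}$. Hence $x$ has a zero in every copy.

Since $\Phi\ge0$, the approximation ratio of $x$ is at most $\Phi(x)/\max\Phi$. By (4) and (5), this is at most

$$\left(\frac{2(2u)^h}{2^{h(h-1)/2}}\right)^{d}\ \le\ 2^{-(1/2-\delta-o(1))\,dh^2}\ \le\ m^{-2+4\delta+o(1)}.$$

As $4\delta<\varepsilon$, the last quantity is at most $m^{-2+\varepsilon}$ for large $h$. ∎
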